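# Call, Return, Look Up: A Short Proof of Linear Chain-of-Thought Complexity for Directed Reachability

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent paper shows that a self-consistent bounded-attention prefix oracle, with no prefix bits and one retrieved token per step, decides directed reachability in $3m+2$ chain-of-thought tokens. We give a simpler proof, which also lowers the bound to $2m+2$. The chain of thought is the call/return log of a four-line recursive search. The leftmost call into a vertex already shows that the vertex was visited and names its parent, so the log needs no further records, and one lookup predicts each of its tokens. A short parity argument reproves the matching lower bound. Together these give a self-contained proof of $\Theta(m+1)$ token complexity, for arbitrary edge order, self-loops and repeated edges.

## 1 Introduction

A language model pays for every chain-of-thought (CoT) token it writes, so it is natural to ask how few tokens a problem requires. The bounded-attention prefix oracle (BAPO) model makes the question precise (Schnabel et al., 2025). Wherever the context is cut, the next token must be computable from the suffix, $a$ bits about the prefix, and $b$ tokens retrieved from the prefix.

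For reachability with $n$ vertices and $m$ edges in the self-consistent variant, cBAPO, Tomlinson et al. (2026) proved bounds of $\Omega(m)$ and $O(n^2)$. Anonymous (2026) closed the gap with a $(0,1)$-cBAPO-CoT that uses $3m+2$ tokens. That proof defines a transition system on root, check, discovery and resume tokens. It then shows, through a sequence of invariants, that the system performs depth-first search (DFS).

We start instead from recursive DFS and print only its calls and returns. The proof rests on one observation:

> Only the first call into a vertex $v$ scans the edges leaving $v$, and that call printed the leftmost token of the form $\mathsf{Call}(\cdot,v)$.

Attention can find a leftmost token. Discoveries therefore need not be written down, and there are no records whose consistency must be maintained.

**Main result.** For all $n\ge1$ and $m\ge0$,

$$c^{\mathrm{cBAPO}}_{0,1}(n,m)\le 2m+2, \qquad\text{and}\qquad \mathrm{TC}^{\mathrm{cBAPO}}_{\mathrm{REACH}}(m)=\Theta(m+1).$$

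**Contributions.** The asymptotic statement is due to the two papers above. This paper contributes the following.

(i) A proof of the upper bound from three short lemmas, with two kinds of working token instead of four and $2m+2$ in place of $3m+2$ (Theorem 5).

(ii) A shorter proof of the lower bound, in which the adversary fixes independent bits rather than partial bijections (Theorem 6).

Neither proof invokes an outside result.

## 2 Related Work and Provenance

### 2.1 BAPO token complexity

The closest work is Anonymous (2026), from which we keep the use of DFS and three retrieval ideas: finding the next neighbor by an extremal query, falling back to the parent at lower priority in the same query, and merging the best prefix token with the best suffix token. Section 8.1 compares the proofs. Our lower bound follows the masking-and-pigeonhole strategy of Schnabel et al. (2025) and Tomlinson et al. (2026), which is also spelled out in Appendix C of Anonymous (2026).

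### 2.2 Hard attention

The lookups of Section 4 are decision lists (Rivest, 1987). They are essentially the assignment queries with which Barceló et al. (2025) characterize one-layer hard-attention decoders. Fixing the inputs that attention most prefers is a standard lower-bound device (Hahn, 2020; Barceló et al., 2025). Amiri et al. (2025) encode parity in reachability to bound CoT length for hard-attention transformers, and we use parity in the same role.

### 2.3 Graph search

Recursive DFS and its parenthesis structure are classical (Tarjan, 1972; Cormen et al., 2022). CoT transformers have been constructed for breadth-first search (Amiri et al., 2025), for depth-first traversal (Wen et al., 2025; Dutta et al., 2026), and for word-RAM programs with polylogarithmic overhead (Li et al., 2026). Those models are not limited to one retrieval per step over $\Theta(n^2)$ token types. For example, the vector-valued tokens of Dutta et al. carry the entire visited set.

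## 3 Model and Notation

We use the definitions of Tomlinson et al. (2026) and Anonymous (2026).

### 3.1 Score-BAPO

An $(a,b)$-BAPO over an alphabet $\Gamma$ has a prefix oracle $f:\Gamma^*\to\{0,1\}^a$, a score function $g$ with values in $[0,1]$, and a suffix oracle $h$.

Split a context $y=y_1\cdots y_N$ at $0\le k<N$, and put $z=y_{k+1}\cdots y_N$. Each prefix pair $(y_i,i)$, $i\le k$, has score $g(z,k,y_i,i)$. A set of at most $b$ prefix pairs, all with positive score, is a *candidate*. A candidate is *valid* if no candidate has larger total score. The BAPO computes a next-token map $p':\Gamma^*\to\Gamma$ if

$$h\bigl(f(y_1\cdots y_k),G,z,k\bigr)=p'(y) \tag{1}$$

for every $y$, every split $k$ and every valid $G$.

A BAPO-CoT starts from its input and appends $p'(y)$ to the current context $y$ until it emits $\mathsf{Halt}$. The preceding token is its answer. It is a cBAPO-CoT if $f$ is itself computed by an $(a,b)$-BAPO with prefix oracle $f$. This is automatic for $a=0$, where $f$ is constant.

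### 3.2 Reachability encoding

The input alphabet $\Sigma_n$ consists of the edge tokens $[n]^2$ and the vertex tokens $[n]$. An input is $x=e_1\cdots e_m\,s\,t$, with arbitrary edge tokens $e_i$. The answer is $\mathsf{Yes}$ if there is a directed path, possibly empty, from $s$ to $t$, and $\mathsf{No}$ otherwise.

Let $c^{\mathrm{cBAPO}}_{a,b}(n,m)$ be the least worst-case token count of a correct $(a,b)$-cBAPO-CoT with $|\Gamma|=\Theta(|\Sigma_n|)$, or $\infty$ if there is none. Machines may depend on $(n,m)$. Counts include the answer and exclude $\mathsf{Halt}$.

The statement $\mathrm{TC}^{\mathrm{cBAPO}}_{\mathrm{REACH}}(m)=\Theta(m+1)$ says that $\sup_n c^{\mathrm{cBAPO}}_{a,b}(n,m)$ is $O(m+1)$ for some fixed $(a,b)$ and is $\Omega_{a,b}(m)$ for every fixed $(a,b)$.

## 4 A Lookup Lemma

**Definition 1.** A *lookup table* assigns to each last token $y_N$ and length $N$ a default output and a list of distinct pairs $(\gamma,i)\in\Gamma\times[N]$, each labeled with an output. A pair $(\gamma,i)$ *occurs* in $y$ if $y_i=\gamma$. On a nonempty context $y$, the table emits the label of the first listed pair that occurs, or the default if none does.

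**Lemma 2.** *Every lookup table is computed by a $(0,1)$-cBAPO.*

*Proof.* Both $g$ and $h$ see $y_N$ and $N=k+|z|$, so both know the list. Let $g$ give score $1/r$ to the $r$th listed pair and $0$ to unlisted pairs. The only valid $G$ then consists of the first listed pair that occurs in the prefix, or is empty if there is none. Hence the first listed pair that occurs in $y$, if any, lies in $G$ or in the suffix. Let $h$ emit the label of the first listed pair it sees in either place, or the default if it sees none. Arguments that arise from no context may be given arbitrary values. □

## 5 The Call/Return cBAPO-CoT

### 5.1 CoT alphabet

Add to $\Sigma_n$ the tokens $\mathsf{Yes}$, $\mathsf{No}$, $\mathsf{Halt}$, and

$$\mathsf{Call}(u,v),\quad \mathsf{Ret}(u,v)\qquad (0\le u\le n,\ 1\le v\le n),$$

with the convention that **every $\mathsf{Ret}(0,v)$ is the token $\mathsf{No}$**. Here $0$ is a dummy caller for the source. The alphabet has $3n^2+2n+3=\Theta(|\Sigma_n|)$ tokens.

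### 5.2 The log

The *log* of $x$ is the string printed by $\mathrm{Visit}(0,s)$. We refer to $\mathrm{Visit}(u,v)$ as a call *into* $v$.

> **Algorithm 1:** $\mathrm{Visit}(u,v)$
>
> 1. Print $\mathsf{Call}(u,v)$.
> 2. If $v=t$, print $\mathsf{Yes}$ and stop the whole run.
> 3. If this is the first call into $v$, run $\mathrm{Visit}(v,w)$ for each distinct out-neighbor $w$ of $v$, in increasing order.
> 4. Print $\mathsf{Ret}(u,v)$.

### 5.3 The lookup table

The machine is the following table, which we will show reproduces the log.

| Last token $y_N$ | Rule | Look for | Emit |
|---|---|---|---|
| a vertex token | I | a vertex token $s$ at position $m+1$ | $\mathsf{Call}(0,s)$ |
| $\mathsf{Call}(u,v)$ | C1 | the vertex token $v$ at position $m+2$ | $\mathsf{Yes}$ |
| | C2 | a token $\mathsf{Call}(\cdot,v)$ before position $N$ | $\mathsf{Ret}(u,v)$ |
| | C3 | an edge token $(v,w)$, least $w$ first | $\mathsf{Call}(v,w)$ |
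| | C4 | (default) | $\mathsf{Ret}(u,v)$ |
| $\mathsf{Ret}(u,v)$, $u\ne0$ | R1 | an edge token $(u,w)$ with $w>v$, least $w$ first | $\mathsf{Call}(u,w)$ |
| | R2 | a token $\mathsf{Call}(p,u)$, leftmost first | $\mathsf{Ret}(p,u)$ |

In every other case, emit $\mathsf{Halt}$.

This is a lookup table in the sense of Definition 1. For each $y_N$ and $N$, list the described token–position pairs rule by rule, in the stated order, and settle any remaining order arbitrarily.

## 6 Correctness

**Lemma 3.** *The run makes at most $m+1$ calls. Its log ends in $\mathsf{Yes}$ if $t$ is reachable from $s$, and in $\mathsf{No}$ otherwise.*

*Proof.* The loop in line 3 is started at most once for each vertex. Apart from $\mathrm{Visit}(0,s)$, there is therefore at most one call for each distinct edge, and the run terminates.

Calls follow edges, so every vertex called into is reachable from $s$. A final $\mathsf{Yes}$ is thus correct. If $\mathsf{Yes}$ is never printed, every loop finishes and the log ends in $\mathsf{Ret}(0,s)=\mathsf{No}$. The set of vertices called into then contains $s$, omits $t$, and is closed under out-edges. So $t$ is unreachable. □

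**Lemma 4.** *On input $x$, the table emits the log of $x$ and then $\mathsf{Halt}$.*

*Proof.* Suppose the context is $x$ followed by a prefix of the log. Its edge tokens are those of $x$, and its $\mathsf{Call}$ tokens list the calls made so far, in order. We check that the table emits what the program prints next. If the prefix is empty, both give $\mathsf{Call}(0,s)$, by rule I.

*The last token is $\mathsf{Call}(u,v)$.* The program is at line 2 of $\mathrm{Visit}(u,v)$. If $v=t$, it prints $\mathsf{Yes}$ (C1). Otherwise, if there was an earlier call into $v$, it skips the loop and prints $\mathsf{Ret}(u,v)$ (C2). Otherwise it prints $\mathsf{Call}(v,w)$ for the least out-neighbor $w$ of $v$ (C3), or $\mathsf{Ret}(u,v)$ if there is none (C4).

*The last token is $\mathsf{Ret}(u,v)$ with $u\neq0$.* The program has just finished iteration $v$ of the loop over the out-neighbors of $u$. Only the first call into $u$ runs that loop. This call is $\mathrm{Visit}(p,u)$, where $\mathsf{Call}(p,u)$ is the leftmost token of the form $\mathsf{Call}(\cdot,u)$. If $u$ has an out-neighbor $w>v$, the program prints $\mathsf{Call}(u,w)$ for the least one (R1). Otherwise the loop ends and the program prints $\mathsf{Ret}(p,u)$ (R2).

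*The last token is $\mathsf{Yes}$ or $\mathsf{No}$.* The log is complete, and the table emits $\mathsf{Halt}$. □

## 7 Token Complexity

### 7.1 Upper bound

**Theorem 5.** *For all $n\ge1$ and $m\ge0$, a $(0,1)$-cBAPO-CoT with alphabet size $\Theta(|\Sigma_n|)$ decides directed reachability using at most $2m+2$ tokens.*

*Proof.* By Lemma 2, the table is computed by a $(0,1)$-cBAPO. By Lemma 4, it writes the log and halts. By Lemma 3, the log ends in the correct answer and comes from at most $m+1$ calls. Each call itself prints at most two tokens. □

On a yes-instance with $s\ne t$, the outermost call prints only one token, so the count is at most $2m+1\le3m$. This also recovers the refined bound in Theorem 12 of Anonymous (2026).

### 7.2 Lower bound

**Theorem 6.** *Let $n\ge m+2a+2$. If an $(a,b)$-BAPO-CoT, over any alphabet, decides reachability on all inputs of size $(n,m)$ using at most $T$ tokens, then*

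$$2^a(a+1)\,b\,T\ \ge\ d,\qquad\text{where } d=\left\lfloor \frac{m}{2a+2}\right\rfloor. \tag{2}$$

*Proof.* **Inputs.** Let $\xi$ be a binary matrix with $a+1$ rows and $d$ columns. Take vertices $(\ell,j,c)$ for $\ell\in[a+1]$, $0\le j\le d$ and $c\in\{0,1\}$. There are at most $n$ of them. Let $e(\xi)$ list the edges

$$(\ell,j-1,c)\to(\ell,j,c\oplus\xi_{\ell j})\qquad(1\le j\le d)$$

in a fixed order of $(\ell,j,c)$, padded to length $m$ with copies of a fixed self-loop. Each token of $e(\xi)$ depends on at most one bit of $\xi$. The vertex $s_\ell=(\ell,0,0)$ reaches $t_\ell=(\ell,d,0)$ exactly when row $\ell$ has even parity.

**Freezing attention.** We always split at $k=m$, and we gradually freeze bits of $\xi$. Call a matrix *alive* if it agrees with the frozen bits.

Given a suffix $z$, choose an alive $\xi$ and a candidate $G$ for the context $e(\xi)z$ so that the total score of $G$ is as large as possible over both choices. Freeze the at most $b$ bits on which $G$ depends, at their values in $\xi$. For every matrix that stays alive, $G$ is still a candidate and no candidate scores higher. So $G$ is valid for all of them.

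**Simulation.** For each summary $\sigma\in\{0,1\}^a$ and each row $\ell$ in turn, start from $z=s_\ell t_\ell$. Obtain $G$ by freezing, append $h(\sigma,G,z,m)$ to $z$, and repeat until $\mathsf{Halt}$ appears or $T$ tokens have been appended. Frozen bits stay frozen throughout, so in total at most $2^a(a+1)bT$ bits are frozen.

Let $\xi$ be alive at the end, and put $\sigma=f(e(\xi))$. By (1) and induction on the steps, simulation $(\sigma,\ell)$ reproduces the machine's run on $e(\xi)s_\ell t_\ell$, including its answer. Thus $\sigma$ determines all the row parities of $\xi$, and the alive matrices have at most $2^a$ different vectors of row parities.

If fewer than $d$ bits were frozen, every row would have a free bit, and all $2^{a+1}$ vectors would occur. This proves (2). □

**Corollary 7.** $\mathrm{TC}^{\mathrm{cBAPO}}_{\mathrm{REACH}}(m)=\Theta(m+1)$.

*Proof.* Theorem 5 gives the upper bound for every $n$. For $b\ge1$, Theorem 6 gives $\Omega_{a,b}(m)$ at $n=m+2a+2$. For $b=0$, it shows that no correct machine exists at that $n$ once $m\ge2a+2$. □

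## 8 Discussion

### 8.1 Why the proof is simpler

The table lists the proof obligations in Anonymous (2026), with that paper's numbering on the left.

| Obligation there | What happens here |
|---|---|
| Tied maximizers have one meaning, score bands are disjoint, and malformed contexts are handled consistently (Lemmas 2 and 3, Theorem 5, Appendix A) | A ranked list has no ties and is defined on every context (Lemma 2). |
| Discovery records are unique and form a rooted tree (Lemma 7) | There are no discovery records. A vertex may be called into many times, and position identifies the first call. |
| Thresholds separate checked from unchecked neighbors, and no edge is checked twice (Lemmas 4, 8 and 10) | Each vertex's loop is started at most once (Lemma 3). |
| The unexhausted records are the current vertex and its ancestors (Lemma 9) | The stack is never described. We need only that a call returns to its caller (Lemma 4). |
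| Examined edges, records and exhausted vertices are counted separately (Theorem 12) | Each call prints at most two tokens. |
| The adversary greedily extends partial bijections and keeps them completable (Appendix C) | The bits are independent, and one maximization chooses all of $G$. |

The smaller constant has the same source. The earlier machine spends one token to check an edge and another to record a discovery, whereas here a single call token does both.

### 8.2 Limitations

Like the theorem it reproves, the result concerns an oracle model with exact scores, exact positions and $\Theta(n^2)$ token types. It makes no claim about learning or finite precision. We do not claim that the constant $2$ is optimal.

## References

Alireza Amiri, Xinting Huang, Mark Rofin, and Michael Hahn. Lower bounds for chain-of-thought reasoning in hard-attention transformers. In *International Conference on Machine Learning*, 2025. arXiv:2502.02393.

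Anonymous. One retrieved token per step is enough: Tight linear chain-of-thought complexity for directed reachability. Manuscript under review for ICLR 2027, 2026.

Pablo Barceló, Alexander Kozachinskiy, and Tomasz Steifer. Ehrenfeucht-Haussler rank and chain of thought, 2025. arXiv:2501.12997.

Thomas H. Cormen, Charles E. Leiserson, Ronald L. Rivest, and Clifford Stein. *Introduction to Algorithms*. MIT Press, 4th edition, 2022.

Debanjan Dutta, Anish Chakrabarty, and Swagatam Das. Chain-of-thought shows the path to a tree: Realizing branching complexity, 2026. arXiv:2608.11716.

Michael Hahn. Theoretical limitations of self-attention in neural sequence models. *Transactions of the Association for Computational Linguistics*, 8:156–171, 2020.

Yanhong Li, Anej Svete, Ashish Sabharwal, and William Merrill. Efficiently representing algorithms with chain-of-thought transformers, 2026. arXiv:2606.19697.

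Ronald L. Rivest. Learning decision lists. *Machine Learning*, 2(3):229–246, 1987.

Tobias Schnabel, Kiran Tomlinson, Adith Swaminathan, and Jennifer Neville. Lost in transmission: When and why LLMs fail to reason globally. In *Advances in Neural Information Processing Systems*, 2025. arXiv:2505.08140.

Robert E. Tarjan. Depth-first search and linear graph algorithms. *SIAM Journal on Computing*, 1(2):146–160, 1972.

Kiran Tomlinson, Tobias Schnabel, Adith Swaminathan, and Jennifer Neville. Reasoning about reasoning: BAPO bounds on chain-of-thought token complexity in LLMs. In *International Conference on Machine Learning*, 2026. arXiv:2602.02909.

Kaiyue Wen, Xingyu Dang, and Kaifeng Lyu. RNNs are not transformers (yet): The key bottleneck on in-context retrieval. In *International Conference on Learning Representations*, 2025.

## A Worked Trace

Take the edge list $(2,3),(1,4),(1,2),(2,3),(2,2)$ with $s=1$ and $t=4$. The run uses every rule:

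$$
\begin{aligned}
x&\xrightarrow{\text{I}}\mathsf{Call}(0,1)\xrightarrow{\text{C3}}\mathsf{Call}(1,2)\xrightarrow{\text{C3}}\mathsf{Call}(2,2)\xrightarrow{\text{C2}}\mathsf{Ret}(2,2)\xrightarrow{\text{R1}}\mathsf{Call}(2,3)\\
&\xrightarrow{\text{C4}}\mathsf{Ret}(2,3)\xrightarrow{\text{R2}}\mathsf{Ret}(1,2)\xrightarrow{\text{R1}}\mathsf{Call}(1,4)\xrightarrow{\text{C1}}\mathsf{Yes}.
\end{aligned}
$$

When R2 applies, the context contains two calls into vertex $2$, namely $\mathsf{Call}(1,2)$ and $\mathsf{Call}(2,2)$. The leftmost one names the parent.
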